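# HOW MANY HALF-SPACES SHOULD A PARALLEL PROJECTION METHOD REMEMBER?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Crombez proposed to speed up the extrapolated parallel projection method by projecting onto the intersection of the last two half-spaces that it generates. We study the use of the last $p$ half-spaces in $\mathbb R^d$, for weights that retain a fixed share of the largest violation. For $d\ge4$ and every fixed $p\ge2$, the worst-case number of steps needed to reach a small residual $\varepsilon$ remains of order $\varepsilon^{-2}$. The coefficient of $\varepsilon^{-2}$, however, decays like a stretched exponential in $p$. For problems that are linearly regular with constant $\kappa$, a window of length $(\log\kappa)^{O(d^2)}$ gives $p$-step superlinear convergence, and finite termination for polyhedra. For $d\ge4$, a window of length $(\log\kappa)^{\Omega(d^2)}$ is also necessary, already for two polyhedral cones. Multiplicative constants depend on the dimension and on the share just mentioned.

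*Mathematics Subject Classification.* 65K05, 90C25, 52A35.

*Key words and phrases.* Convex feasibility problem, parallel projection method, limited memory, superlinear convergence.

## 1. Introduction

Let $C_1,\dots,C_m$ be closed convex sets in $\mathbb R^d$ with nonempty intersection $C^*$, and let $P_j$ be the projection onto $C_j$. We measure the infeasibility of a point by its residual
$$\rho(x)=\max_j\|x-P_jx\|.$$
For a survey of projection methods for finding a point of $C^*$, see [2].

In a parallel method, the projections of the current point $x_k$ are combined with weights $\mu_k(j)\ge0$ of sum one. They determine a half-space containing $C^*$,
$$Q_k=\Big\{x:\ \sum_j\mu_k(j)\langle x_k-P_jx_k,\ x-P_jx_k\rangle\le0\Big\}.\tag{1}$$
The *method with window $p$* is
$$x_{k+1}=\text{the projection of }x_k\text{ onto }Q_k\cap Q_{k-1}\cap\dots\cap Q_{k-p+1}.\tag{2}$$
Negative indices are omitted, and the method terminates when $x_k\in C^*$.

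For $p=1$ this is Pierra's extrapolated method [13]. For $p=2$ it is the adaptive method of Crombez [4]: formulas (15)–(17) of that paper are the optimality conditions for (2). Crombez proved convergence and suggested that the remembered half-space may increase the speed. He returned to the problem of slow convergence in [5]. Related methods with memory are Kiwiel's surrogate methods [7], level methods [10] and the Polyak minorant method [6].

The usual estimates for (2) do not depend on $p$, although the experiments in [6] show a strong dependence. Two earlier lines of work obtain a gain from a long window. The closest is that of Pang [11], [12], who stores supporting half-spaces of the individual sets. He proved multi-step superlinear convergence for regular problems in $\mathbb R^d$ when the window is long enough. The argument looks for two nearly equal unit normals in a window, and so needs a window that grows like a power of the regularity constant. Zhang and Sra [15] proved linear convergence for piecewise smooth functions with quadratic growth when the window is at least the number of pieces. Negative results on windows, for a different class of methods, appear in [9].

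We ask how much speed a window of length $p$ provides, and how long it must be to give superlinear convergence. We use one condition on the weights.

**(Control).** *There is $\theta\in(0,1]$ such that, for all $k$,*
$$\sum_j\mu_k(j)\|x_k-P_jx_k\|^2\ge\theta^2\rho(x_k)^2 .$$

This holds with $\theta=\sqrt\delta$ if a farthest set always has weight at least $\delta$. In particular it holds under the weight rule of [4] when all sets are used at each step. It does not follow from the block control of [4] alone; see Remark 2.

We call the sets *$\kappa$-regular* on a region if $\operatorname{dist}(x,C^*)\le\kappa\rho(x)$ there, where $\kappa\ge1$. Put
$$\Gamma=8d(8d+9),\qquad \gamma=\lfloor (d-4)^2/4\rfloor+1 .$$

**Theorem 1.** *Assume (Control). The sequence (2) converges to a point $\bar x\in C^*$. There are $c,K>0$, depending only on $d$ and $\theta$, with the following properties.*

*(a) Let $R=\operatorname{dist}(x_0,C^*)$ and $\varepsilon>0$. Then $\rho(x_k)\le\varepsilon$ for some*
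$$k\le p+K\exp(-cp^{1/\Gamma})\,(R/\varepsilon)^2 .$$

*(b) Suppose that the sets are $\kappa$-regular near $\bar x$ and that $p\ge K(\log4\kappa)^\Gamma$. Then the method terminates, or*
$$\|x_{k+p}-\bar x\|/\|x_k-\bar x\|\to0 .$$
*If moreover the sets are polyhedra, it terminates.*

**Theorem 2.** *For each $d\ge4$ there is $K>0$ with the following property. Let $p\ge2$, $M=\exp(Kp^{1/\gamma})$ and $\kappa\ge M$. There are two polyhedral cones with intersection $\{0\}$, $\kappa$-regular on $\mathbb R^d$, and a point $x_0\ne0$, for which (2) with equal weights satisfies*
$$\|x_{k+p}\|=\lambda\|x_k\|\quad(k\ge0),\qquad 1-M/\kappa^2\le\lambda<1 .$$
*Consequently, if $R/\varepsilon\ge2M$, the method may need $(R/\varepsilon)^2/(8M)$ steps to reach residual $\varepsilon$ from initial distance $R$.*

Fix $d\ge4$, and consider pairs of sets with equal weights. Let $p^*(\kappa)$ be the least integer such that every window $p\ge p^*(\kappa)$ gives termination or $p$-step superlinear convergence on all $\kappa$-regular problems. For large $\kappa$, the theorems give
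$$c_d(\log\kappa)^{\gamma}\le p^*(\kappa)\le K_d(\log\kappa)^{\Gamma}.$$
Thus no window depending only on the dimension suffices. The required window is polylogarithmic in $\kappa$, with an exponent of exact order $d^2$. In particular, Crombez's adaptation does not change the worst-case order $\varepsilon^{-2}$.

We do not determine the exponent itself, and we prove no lower bound for $d\le3$. The constants are far too large to guide a practical choice of $p$. Theorem 2 concerns the rule (2); other algorithms obtain superlinear convergence from $d$ hyperplanes under suitable regularity assumptions [3].

Section 2 bounds the number of iterates in one window whose residuals are not small compared with their mutual distances. Theorem 1 is deduced in Section 3. In Section 4 we construct long finite trajectories, and in Section 5 we join copies of them to prove Theorem 2.

## 2. The iterates inside one window

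In this section and the next, $c$ and $K$ denote positive constants depending only on $d$ and $\theta$.

For $x_k\notin C^*$, let $\ell_k(x)$ be the sum in (1) divided by $(\sum_j\mu_k(j)\|x_k-P_jx_k\|^2)^{1/2}$. Then $Q_k=\{\ell_k\le0\}$. The projection inequality gives
$$\langle x_k-P_jx_k,x-P_jx_k\rangle\le\|x_k-P_jx_k\|\,\rho(x).$$
Hence, by the Cauchy–Schwarz inequality and (Control),
$$\|\nabla\ell_k\|\le1,\qquad \ell_k\le\rho,\qquad \ell_k(x_k)\ge\theta\rho(x_k).\tag{3}$$

Take $N\le p$ consecutive steps, starting anywhere in the iteration. Renumber their points as $x_0,\dots,x_N$, so that older half-spaces have negative indices. Write $\rho_s=\rho(x_s)$, and assume $\rho_s>0$ for $s<N$.

**Proposition 1.** *Suppose that, for some $A\ge2$,*
$$|\ell_t(x_s)|\le A\rho_s\quad(0\le s,t<N),\qquad \|x_t-x_s\|\le A\rho_s\quad(0\le s<t\le N).\tag{4}$$
*Then $N\le K(\log A)^\Gamma$.*

The window enters the proof through two facts. First, (2) and (3) give
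$$\ell_s(x_t)\le0,\qquad \|x_t-x_s\|\ge\theta\rho_s\qquad(0\le s<t\le N).\tag{5}$$
Secondly, for $k<N$,
$$z\in\operatorname{conv}\{x_0,\dots,x_k\}\cap Q_0\cap\dots\cap Q_k\ \Longrightarrow\ \|x_{k+1}-z\|\le\|x_k-z\|.\tag{6}$$
Indeed, a half-space of negative index that is still used at step $k$ contains $x_0,\dots,x_k$, and therefore contains $z$.

Later iterates cannot be used as comparison points in (6), because they may violate half-spaces that have been forgotten. We construct comparison points from earlier iterates instead. The exchange procedure below is the one used for barycentric spanners in [1].

**Lemma 1.** *Assume (4), and let $B\ge1$. For each $0\le j<N$ there is a set of indices $T_j\subset[j,N-1]$ containing $j$, with $|T_j|\le K_B\log A$, that has the following property. For each $u\in T_j$ there is $S\subset[j,u]$, with $|S|\le d+1$, such that*
$$\sum_{s\in S}\ell_t(x_s)/\rho_s\le-B\tag{7}$$
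*whenever $u<t<N$ and $(u,t]\cap T_j=\emptyset$. The constant $K_B$ depends only on $d,\theta,B$.*

*Proof.* The vectors $Y_s=(\ell_t(x_s)/\rho_s)_{0\le t<N}$ span a space of dimension $n\le d+1$. Their coordinates lie in $[-A,1]$. Start with a basis of this space that has the largest absolute determinant among bases in the unit ball of the maximum norm.

Examine $t=j,j+1,\dots,N-1$ in turn. If $Y_t$ has a coefficient of modulus greater than $2$ in the current basis, exchange it for the corresponding basis vector. Each exchange more than doubles the absolute determinant, which never exceeds $A^n$ times its initial value. Hence there are at most $n\log_2A$ exchanges. After $t$ has been examined, the coefficients of $Y_t$ lie in $[-2,2]$.

Call $t$ *flat* if, at that moment, the $t$-th coordinates of all basis vectors lie in $[-B-d,1]$. Suppose that $t<t'$ are flat and have the same basis. By (3) and (5), $Y_{t'}(t')-Y_{t'}(t)\ge\theta$. Thus the $t$-th and $t'$-th coordinates of some basis vector differ by at least $\theta/(2n)$. A packing argument in $[-B-d,1]^n$ bounds the number of flat indices for each basis in terms of $d,\theta,B$.

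Let $T_j$ consist of $j$, the exchange times and the flat indices. For $u\in T_j$, let $S$ index the vectors $Y_s$ that have been exchanged in and are present after time $u$. For $t$ as in the statement, the basis has not changed, and one of its vectors has $t$-th coordinate below $-B-d$. This cannot be an initial vector. The other terms in (7) are at most $1$, so (7) holds. □

Fix $k<N$. A *block* is an interval $[j,u]$ with $j\le k$ and $u=\max(T_j\cap[j,k])$. For an index $e$ in the block, let $S$ be as in Lemma 1 and put
$$z(e)=\frac{Bx_e/\rho_e+\sum_{s\in S}x_s/\rho_s}{B/\rho_e+\sum_{s\in S}1/\rho_s}.\tag{8}$$
We call $z(e)$ a *comparison point* of the block. It lies in the convex hull of the iterates of the block. It also belongs to $Q_t$ for every $t\in[0,k]$ outside the block. For $t<j$ this follows from (5), and for $t>u$ from (3) and (7).

**Lemma 2.** *Choose one comparison point from each of several disjoint blocks. Let $a\le a'\le k+1$, where $a$ comes after all these blocks. Then*
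$$\|x_{a'}-z\|\le\|x_a-z\|$$
*holds for all but at most $d+1$ of the chosen points $z$.*

*Proof.* The points where the inequality fails form a convex set. Suppose that it contains $d+2$ of the chosen points. By Radon's theorem, these can be split into two families whose convex hulls have a common point $z$. The inequality then fails at $z$.

An index $t\in[0,k]$ lies in at most one block. Hence one of the two families is contained in $Q_t$, and $z\in Q_t$. Applying (6) to the steps $a,\dots,a'-1$ gives a contradiction. □

The next lemma limits the geometric configurations that these inequalities allow.

**Lemma 3.** *There is $\eta\in(0,1)$, depending only on $d$, with the following property. For $1\le i\le n$, let $R_i>0$ and $b_i,b_i',y_i,y_i'\in\mathbb R^d$ satisfy*
$$\begin{gathered}\|b_i\|\le R_i\le\|y_i\|,\qquad \|b_i'-b_i\|\le\eta R_i,\\ \|y_i'\|\ge R_i/2,\qquad \Big\|\frac{y_i'}{\|y_i'\|}-\frac{y_i}{\|y_i\|}\Big\|\le\eta .\end{gathered}\tag{9}$$
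*Suppose that, whenever $i<l$, $w\in\{b_l,y_l\}$ and $z\in\{b_i',y_i'\}$,*
$$0\le\|w-z\|-\|z\|\le\eta\min_{h<l}R_h .\tag{10}$$
*Then $n\le4d$.*

*Proof.* Otherwise there is a sequence of configurations with $n=4d+1$ and $\eta\to0$. Pass to a subsequence along which all directions and ratios of lengths used below converge, allowing infinite limits for the ratios.

Call $i$ *ordinary* if $\|b_i\|/R_i$ has a positive limit. Put $(w_i,z_i)=(b_i,b_i')$ for ordinary $i$, and $(w_i,z_i)=(y_i,y_i')$ otherwise. In both cases $w_i$ and $z_i$ have a common limiting unit direction $u_i$, and $R_i=O(\|w_i\|)$, $R_i=O(\|z_i\|)$.

For $i<l$, (10) gives $\|y_l\|\le2\|b_i'\|+\eta R_i$. Therefore
$$\max(R_l,\|w_l\|)=O(R_i),\quad\text{and this is }o(R_i)\text{ if $i$ is not ordinary}.\tag{11}$$
Squaring the bounds on $\|w-z\|$ in (10) gives
$$0\le\frac{\|w_l\|}{2\|z_i\|}-\frac{\langle w_l,z_i\rangle}{\|w_l\|\|z_i\|}=O\Big(\frac{\eta R_{l-1}}{\|w_l\|}\Big).\tag{12}$$

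Call $l$ a *leader* if $l=1$ or $\|w_l\|=o(R_{l-1})$. Divide the indices into consecutive classes, starting a new class at each leader. For a non-leader $l$, the right side of (12) tends to zero.

If $i$ lies in an earlier class than $l$, then $\|w_l\|=o(\|z_i\|)$ by (11). Hence $\langle u_i,u_l\rangle\le0$, with equality if $l$ is not a leader. There are at most $2d$ unit vectors in $\mathbb R^d$ with pairwise nonpositive inner products. So there are at most $2d$ leaders.

Consider a class with $a\ge1$ non-leaders. By (11), all its members except possibly the last are ordinary, and their lengths $\|w_i\|$ are comparable. After a common rescaling, the $w_i$ tend to nonzero vectors $v_i$. By (12),
$$\langle v_i,v_l\rangle=\tfrac12\|v_l\|^2\qquad(i<l).$$
Thus $v_l$ is outside the affine hull of its predecessors. The directions of the non-leaders therefore span a space of dimension at least $\max(1,a-1)\ge a/2$.

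These spaces are orthogonal for different classes. Hence there are at most $2d$ non-leaders, which contradicts $n=4d+1$. □

*Proof of Proposition 1.* Take $\eta$ from Lemma 3 and put $B=3(d+1)/\eta$. We show that each $k<N$ is determined by a short list of choices.

Fix $k$, write $x_*=x_{k+1}$, and put $j_1=0$. Given $j_l\le k$, form the block $[j_l,u_l]$. Let $b_l$ be the first iterate of smallest residual in it. Then make three further choices:

1. an index $i\le l$ that minimizes $\|b_i-x_*\|$;
2. the integer $\nu$ with $2^{\nu-1}<\|b_i-x_*\|\le2^\nu$;
3. a cell containing $x_*$, from a covering of the closed ball with centre $b_i$ and radius $2^\nu$ by at most $K$ cells of diameter at most $\eta2^{\nu-1}$.

The coverings are fixed in advance, independently of $k$. Let $j_{l+1}$ be the first index after $u_l$ whose iterate lies in the chosen cell. Then $j_{l+1}\le k+1$, and we stop when equality holds. By construction,
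$$\|x_{j_{l+1}}-x_*\|\le\eta\min_{i\le l}\|b_i-x_*\|.\tag{13}$$

We claim that at most $4d(8d+9)=\Gamma/2$ blocks are formed. Take $x_*$ as the origin. Let $y_l$ be an iterate of block $l$ that maximizes $\|x_s\|/\rho_s$, and put
$$R_l=\rho(b_l)\|y_l\|/\rho(y_l).$$
Then $0<\|b_l\|\le R_l\le\|y_l\|$. Let $b_l'$ and $y_l'$ be the comparison points (8) belonging to $b_l$ and $y_l$.

In (8), multiply numerator and denominator by $\rho(b_l)/B$. The sum in the numerator then has norm at most $\eta R_l/3$, and the sum in the denominator is at most $\eta/3$. For $b_l'$, the leading terms are $b_l$ and $1$. For $y_l'$, they are $R_ly_l/\|y_l\|$ and a number in $(0,1]$. This proves (9).

Say that blocks $i<l$ *conflict* if one of the inequalities
$$\|x_*-z\|\le\|w-z\|\le\|x_{j_l}-z\|,\qquad w\in\{b_l,y_l\},\quad z\in\{b_i',y_i'\},$$
fails. By Lemma 2, each block conflicts with at most $8(d+1)$ earlier blocks. We can therefore colour the blocks, in order, with $8d+9$ colours so that conflicting blocks have different colours. By (13), the blocks of one colour satisfy (10). Lemma 3 allows at most $4d$ of them, and the claim follows.

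In each round there are at most $K\log A$ possibilities for $u_l$. There are boundedly many for $i$ and for the cell. By (4) and (5), there are at most $K\log A$ possibilities for $\nu$. These choices and the earlier ones determine $j_{l+1}$, and the last such index is $k+1$. The number of possible $k$ is therefore at most $K(\log A)^\Gamma$. □

## 3. Convergence of the sequence for a long window

We return to the original numbering and prove Theorem 1. For $z\in C^*$,
$$\|x_{k+1}-z\|^2+\|x_{k+1}-x_k\|^2\le\|x_k-z\|^2 .$$
Hence $\sum_k\|x_{k+1}-x_k\|^2\le R^2$, and $\rho(x_k)\to0$ by (5). The sequence is bounded and its cluster points lie in $C^*$. Its distance to any of them is nonincreasing, so it converges to some $\bar x\in C^*$.

*Proof of (a).* Consider $p$ consecutive steps. Let $\Delta$ be the diameter of their $p+1$ points, and let $\rho_{\min}$ be the smallest residual among the first $p$. By (3), condition (4) holds with $A=\max(2,\Delta/\rho_{\min})$. Proposition 1 gives
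$$\rho_{\min}\le K\exp(-cp^{1/\Gamma})\,\Delta .\tag{14}$$
For bounded $p$ this follows directly from $\Delta\ge\theta\rho_{\min}$.

Suppose that the residual exceeds $\varepsilon$ during $n$ disjoint groups of $p$ steps. In each group, the sum of the squared step lengths is at least $\Delta^2/p$. Hence
$$n\le K^2p\exp(-2cp^{1/\Gamma})(R/\varepsilon)^2 .$$
Multiply by $p$, add one incomplete group, and absorb $p^2$ into the exponential. This proves (a). □

*Proof of (b).* Suppose that the method does not terminate. For large $s$ and $t>s$, monotonicity of the distances to points of $C^*$ gives
$$\max(\|x_t-x_s\|,\|\bar x-x_s\|)\le2\operatorname{dist}(x_s,C^*)\le2\kappa\rho_s .\tag{15}$$

We use the following classical fact [14]. The directional derivative of $P_j$ at $\bar x\in C_j$ is the projection $\Pi_j$ onto the tangent cone. Since $P_j$ is Lipschitz and the dimension is finite,
$$P_j(\bar x+h)=\bar x+\Pi_jh+o(\|h\|).$$
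As $\langle h-\Pi_jh,\Pi_jh\rangle=0$, the numerator of $\ell_t(\bar x)$ is $o(\|x_t-\bar x\|^2)$. By (Control) and (15),
$$\ell_t(\bar x)=o(\|x_t-\bar x\|).\tag{16}$$

Suppose that $\|x_{k+p}-\bar x\|\ge a\|x_k-\bar x\|$ for some $a>0$ and infinitely many $k$. For large such $k$ and $k\le s,t<k+p$, we obtain
$$|\ell_t(x_s)|\le|\ell_t(\bar x)|+\|x_s-\bar x\|\le2\|x_s-\bar x\|\le4\kappa\rho_s .$$
Thus (4) holds with $N=p$ and $A=4\kappa$. This contradicts Proposition 1 if the constant in (b) is large enough.

For polyhedra, the remainder in the expansion of $P_j$ vanishes for small $h$. Then $\ell_t(\bar x)=0$ for large $t$, and the same contradiction follows without the assumption involving $a$. □

**Remark 1.** The proof of (a) uses only (2) and (3). It therefore applies also to the Polyak minorant method [6] with the last $p$ subgradient cuts, for an unconstrained convex $1$-Lipschitz function $f$ that attains its minimum. One takes $\rho=f-\min f$ and $\theta=1$.

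**Remark 2.** With unlimited memory, Proposition 1 shows that the best residual decays faster than every power of the number of steps. No such uniform bound holds if (Control) is replaced by cyclic use of one set at a time.

To see this, put $a_k=(k/N,k^2/N^2)$ for $0\le k\le N$. For $k<N$, consider the half-spaces
$$H_k=\Big\{(x,y)\in\mathbb R^2\times\mathbb R:\ y\ge(4N)^{-k-2}\,\frac{\langle a_{k+1}-x,a_{k+1}-a_k\rangle}{\|a_{k+1}-a_k\|^2}\Big\}.$$
Let $\pi_k$ be the projection of $(a_k,0)$ onto $H_k$. Then $\pi_j\in H_k$ for all $j$. For $j>k$ the displayed quotient is nonpositive at $\pi_j$. For $j<k$ it is at most $2N$, while $\pi_j$ has height at least $\frac12(4N)^{-j-2}$.

Let $C_1=\{y\le0\}$. Let $C_2$ and $C_3$ be the convex hulls of $(a_N,0)$ with the even and the odd $\pi_k$, respectively. Start at $(a_0,1)$ and use the sets cyclically, doing nothing when the current set is satisfied. The method generates $C_1,H_0,H_1,\dots$ and visits $(a_0,0),(a_1,0),\dots$ in order. For $k<N$, the tangent to the parabola at $a_k$ shows that $(a_k,0)$ has distance at least $1/(3N^2)$ from the set of the other parity.

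## 4. Construction of long runs

To prove Theorem 2, we shall keep the method occupied until it has forgotten a useful half-space. This requires long finite trajectories whose data are not too large.

A *run of length $N$* consists of points $x_0,\dots,x_N$, affine functions $f_0,\dots,f_{N-1}$, called its *cuts*, and a unit vector $u$, such that for $0\le k<N$:

- **(R1)** $x_{k+1}$ is the projection of $x_k$ onto $\{f_0\le0,\dots,f_k\le0\}$;
- **(R2)** $f_k(x_k)\ge1$, and $f_k(x_k)\ge f_j(x_k)+1$ for all $j\ne k$;
- **(R3)** $\langle\nabla f_k,u\rangle\le-1$.

Its *size* is the largest of $N$, the $\|x_k\|$ and the $\|\nabla f_k\|$. Since $f_k(x_{k+1})=0$, the size also controls the constant terms. Multiplying all cuts by a common factor greater than one preserves (R1) and (R2); we use this to normalize (R3).

**Proposition 2.** *For each $D\ge1$ there is $C$ such that, for every integer $n\ge3$, there is a run in $\mathbb R^D$ of size at most $2^{Cn}$ and length at least*
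$$C^{-1}n^{\lfloor(D-1)^2/4\rfloor+1}.$$

**Convention.** In Sections 4 and 5, the factor implied by $O(\cdot)$ may be as large as $2^{Cn}$, where $C$ depends only on the dimension. It does not depend on the parameters $\omega,h,\chi$ introduced below.

We begin with a nested counter, in the spirit of the Klee–Minty construction [8]. Fix $q\ge1$. List the nonempty words $\alpha=(\alpha_1,\dots,\alpha_i)$, with $i\le q$ and letters in $\{1,\dots,n\}$, in dictionary order. Each word precedes its extensions. Number them $k=0,\dots,L-1$, and call the length $i$ the *level* of $k$. The first $q$ words have levels $1,\dots,q$. Put
$$\delta_i=L^{q-i},\qquad \varphi_k=4^{\sum_{t\le i}(n+1-\alpha_t)} .$$

Write $a(1),\dots,a(q)$ for the coordinates of $a\in\mathbb R^q$, and set $a(0)=0$. Start at $a_0=0$. For a word $k$ of level $i$, define
$$g_k(a)=\frac{\varphi_k}{\delta_i}\Big[\delta_i+(k+1)\big(a(i-1)-a_k(i-1)\big)-\big(a(i)-a_k(i)\big)\Big].\tag{17}$$
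We call $k+1$ the *slope* of this cut. At any moment, the latest cut of each level is *current*, and earlier ones are *replaced*. Put $a_{k+1}=a_k+\Delta_k$, where
$$\Delta_k(t)=0\ \ (t<i),\qquad\Delta_k(i)=\delta_i,\qquad\Delta_k(t)=\sigma_t\Delta_k(t-1)\ \ (t>i).$$
Here $\sigma_t$ is the slope of the current cut of level $t$, or zero if there is none. Notice that $\Delta_k(q)\ge1$ for $k\ge q-1$.

**Lemma 4.** *This construction has the following properties.*

*(i) After step $k$, the current cuts vanish at $a_{k+1}$, and the replaced cuts are at most $-1$ there.*

*(ii) For $k\ge q-1$, a point $a_{k+1}+v$ that satisfies the current cuts has $0\le v(1)\le\dots\le v(q)$.*

*(iii) We have $g_k(a_k)=\varphi_k\ge4$, and $g_k(a_j)\le\varphi_j/2$ for $j\ne k$, $j<L$.*

*(iv) There is a vector $r=O(1)$ with $\langle\nabla g_k,r\rangle\le-1$ for all $k$.*

*(v) Property (R1) holds, and still holds after any positive rescaling of the individual coordinates.*

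*Proof.* A current cut is constant along steps of other levels. A replaced cut does not increase along such steps, because slopes increase with time. Each step of its own level decreases $g_j$ by $\varphi_j$. This proves (i).

At $a_{k+1}+v$, the current cuts say that $v(1)\ge0$ and $v(t)\ge\sigma_tv(t-1)$ for the levels already present. This gives (ii). It also gives (v), since $\Delta_k$ is nonnegative and vanishes at the levels not yet present.

For (iii), only $j<k$ remains. Let $k$ have level $i$. At $a_j$, the bracket in (17) equals
$$\delta_i+\sum_{s=j}^{k-1}\big(\Delta_s(i)-(k+1)\Delta_s(i-1)\big).$$
A step of level greater than $i$ contributes zero. A step of level $i$ contributes $\delta_i$. A step of smaller level contributes at most $-\Delta_s(i-1)$.

If the sum includes the word obtained by deleting the last letter of $k$, the bracket is at most $L\delta_i-\delta_{i-1}=0$. Otherwise, the words $j$ and $k$ agree in their first $i-1$ letters, and their $i$-th letters differ by some $b\ge1$. Then
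$$g_k(a_j)\le(1+b)\varphi_k\le\tfrac12\,4^b\varphi_k\le\varphi_j/2 .$$
For (iv), take $r(i)=L^q(2L)^i$. □

After normalization, this is a run in $\mathbb R^q$ of size $O(1)$ and length at least $n^q$. It proves Proposition 2 for $D=1,2$.

To obtain a quadratic exponent, we use the same coordinates repeatedly. We compress the counter until it is almost a straight line, bend it slightly, and insert small copies of another run along it. Before each copy, one extra step moves the iterate off the faces of the counter.

**Lemma 5.** *From a run in $\mathbb R^q$ of length $N$ and size $O(1)$, one can construct a run in $\mathbb R^{q+2}$ of size $O(1)$ and length at least $n^{q-1}\lfloor(n-1)/2\rfloor N$.*

*Proof.* Let the given run be $(x_j,f_j,u)$, translated so that $x_0=0$. Choose an orthonormal basis $e_1,\dots,e_{q-1},u$ of its space, and adjoin two further orthonormal vectors $e,w$.

Let $\omega>0$ be small. Every smallness requirement below will hold for $\omega=2^{-C'n}$, with $C'$ depending only on the dimension. For $a\in\mathbb R^q$ and $X\in\mathbb R^{q+2}$, define
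$$\begin{gathered}Ea=\omega^2\sum_{i<q}a(i)e_i+a(q)e,\qquad \beta(X)=\langle X,u+w\rangle,\\ \xi(X)=\big(\omega^{-2}\langle X,e_1\rangle,\dots,\omega^{-2}\langle X,e_{q-1}\rangle,\langle X,e\rangle\big).\end{gathered}$$
Thus $\xi(Ea)=a$ and $\beta(Ea)=0$. Using the counter of Lemma 4, put
$$c_k=\sum_{s=q-1}^k\frac{\Delta_s}{\Delta_s(q)},\qquad \zeta_k(X)=\xi(X)+\omega\beta(X)c_k,\qquad G_k=g_k\circ\zeta_k .$$
An empty sum is zero. If $g_j$ is current after step $k$, it is constant along $\Delta_{j+1},\dots,\Delta_k$. Therefore
$$G_j=g_j\circ\zeta_k\quad\text{for every cut that is current after step }k.\tag{18}$$
For $k\ge q-1$, the gradient of the last coordinate of $\zeta_k$ is
$$v_k=e+\omega m_k(u+w),\qquad m_k=k-q+2 .$$

*The outer steps.* Start at $X_0=0$. Outer step $k$ adds the cut $G_k$ and moves from $X_k$ to a point $A_k$. Call $k$ a *slot* if its word has length $q$ and its last letter is even and smaller than $n$. At a slot, further steps will be inserted between $A_k$ and $X_{k+1}$. Otherwise $X_{k+1}=A_k$.

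For $k<q-1$, put $A_k=Ea_{k+1}$. These steps have length $O(\omega^2)$ and satisfy (R1) by Lemma 4(v).

For $k\ge q-1$, let $A_k$ be the projection of $X_k$ onto the affine space $\{\zeta_k=a_{k+1}\}$. Suppose inductively that
$$|\beta(X_k)|\le1,\qquad\|\xi(X_k)-a_k\|\le1/4 .\tag{19}$$
The affine space contains $X_k+E(a_{k+1}-\zeta_k(X_k))$. Hence $A_k-X_k=O(1)$, and
$$\xi(A_k)=a_{k+1}-\omega\beta(A_k)c_k=a_{k+1}+O(\omega).\tag{20}$$

The vector $A_k-X_k$ is a linear combination of the gradients of the coordinates of $\zeta_k$. Taking inner products with $e_1,\dots,e_{q-1}$ shows that the first $q-1$ coefficients are $O(\omega^4)$. The last is $\nu_k=\langle A_k-X_k,e\rangle$, which is at least $1/2$ by (19) and (20). Thus
$$A_k-X_k=\nu_kv_k+O(\omega^2),\qquad \tfrac12\le\nu_k=O(1).\tag{21}$$
These bounds on the coefficients, together with (18) and Lemma 4(ii), give $\langle A_k-X_k,Z-A_k\rangle\ge0$ for every $Z$ satisfying the current outer cuts. So $A_k$ is the projection of $X_k$ onto their intersection.

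*The inserted steps.* At a slot $k$, put
$$z=w+E(\omega^4r-\omega c_k),\qquad B=A_k+\omega^3z,\qquad \psi(X)=\frac{\langle B-X,z\rangle}{\omega^3\|z\|^2}.$$
Then $z=w-\omega m_ke+O(\omega^2)$ and $\zeta_k(z)=\omega^4r$. In particular $\langle A_k-X_k,z\rangle=O(\omega^4)$, and so
$$\psi(A_k)=1,\qquad\psi(X_k)=1+O(\omega).\tag{22}$$
Add the *opening cut* $\frac12\varphi_k\psi$, and move from $A_k$ to its projection $B$ onto $\{\psi\le0\}$.

There is a linear isometry $U$ from the space of the given run into $z^\perp$ such that
$$Ux=x-\omega(m_k+\tfrac12)\langle x,u\rangle e+O(\omega^2)\|x\|.\tag{23}$$
Indeed, the displayed map without its remainder has Gram matrix $I+O(\omega^2)$ and component $O(\omega^2)$ along $z$. Project it onto $z^\perp$ and take its polar factor.

Fix $\Phi=O(1)$ larger than all the numbers $2\varphi_s$ and $f_j(0)$. Add, in order, the *inner cuts*
$$I_j(X)=\Phi\big[f_j\big(\omega^{-10}U^*(X-B)\big)-\Phi\psi(X)\big],$$
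and pass through the points $B+\omega^{10}Ux_j$. The last of them is $X_{k+1}$.

The function $\psi$ vanishes at all these points. Moreover, $\psi\le0$ and $I_j\le0$ together imply $f_j(\omega^{-10}U^*(X-B))\le0$. By (R1) for the given run, each inner step is therefore the projection onto the intersection of the cuts inserted so far at this slot.

An insertion moves the point by $O(\omega^3)$ and changes $\xi$ by $O(\omega)$. By (21), each outer step changes $\beta$ by $O(\omega)$. Since $L=O(1)$, these estimates and (20) maintain (19) throughout the construction. They also give
$$G_j(X)=g_j(a_{k+1})+O(\omega)\tag{24}$$
for all $j$ and all constructed points $X$ from $A_k$ to $X_{k+1}$.

*The inserted cuts at other points.* Fix a slot $k$. For $s\ge q-1$,
$$\begin{aligned}\langle v_s,z\rangle&=\omega(s-k)+O(\omega^2),\\ \langle v_s,U\nabla f_j\rangle&=\omega(s-k-\tfrac12)\langle\nabla f_j,u\rangle+O(\omega^2).\end{aligned}\tag{25}$$
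Let $X$ be a constructed point from $A_{k+1}$ onwards, or a point up to and including $X_k$. By (21), we have in the two cases
$$X-B=\sum_{s=k+1}^{k'}\nu_sv_s+O(\omega^2),\qquad X-B=-\sum_{s=k'}^{k}\nu_sv_s+O(\omega^2),$$
with a nonempty sum. In both cases, (25) and (R3) give $\langle U\nabla f_j,X-B\rangle\le-\omega/8$. Since $\psi(X)=O(\omega^{-3})$, it follows that $I_j(X)<0$. Also $I_j(A_k)=\Phi(f_j(0)-\Phi)<0$.

In the same way, $\psi(X)<0$ whenever the sum contains an index other than $k$. The index $k-1\ge q-1$ is not a slot, so the only exception is $X=X_k$. That point is covered by (22).

*Verification of (R1).* Each step is a projection onto the intersection of some of the cuts introduced so far. It remains to check that its endpoint satisfies all of them. This has just been done for inserted cuts. For replaced outer cuts it follows from (24) and Lemma 4(i).

The current outer cuts vanish at $A_k$. At $B$ they are at most $-\omega^7$, by (18) and Lemma 4(iv). The inner steps change them by only $O(\omega^8)$, so they remain satisfied.

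*Verification of (R2).* At $X_k$, the cut $G_k$ has value $\varphi_k+O(\omega)$. Every other cut is at most $\varphi_k/2+O(\omega)$, by Lemma 4(iii), (22) and (24).

At a slot, $\varphi_{k+1}=\varphi_k/4$. Hence at $A_k$ the opening cut has value $\varphi_k/2\ge8$, while all others are at most $\varphi_k/4+O(\omega)$.

At the start of an inner step, (R2) follows from (R2) for the given run and the choice of $\Phi$.

*Verification of (R3).* Consider the direction $Er+u+w$. The derivative of each $G_k$ along it is at most $-1+O(\omega)$. That of $\psi$ is $-\omega^{-3}(1+O(\omega))$. That of $I_j$ is $\Phi\omega^{-10}(\langle\nabla f_j,u\rangle+O(\omega))$. Thus every cut has derivative at most $-1/2$, and normalization gives (R3).

With $\omega=2^{-C'n}$, the size of the new run is at most $2^{C''n}$. There are $n^{q-1}\lfloor(n-1)/2\rfloor$ slots, which gives the stated length. □

Since
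$$\lfloor(q+1)^2/4\rfloor-\lfloor(q-1)^2/4\rfloor=q,$$
induction from $D=1,2$ completes the proof of Proposition 2.

## 5. Construction of the slowly convergent sequence

We now prove Theorem 2. Put $D=d-3$. Apply Proposition 2 with $n$ at most a constant times $p^{1/\gamma}$, and truncate the resulting run to length exactly $p-1$. Translate it so that $x_{p-1}=-x_0$. We add three coordinates, one at a time.

*A periodic trajectory.* Choose $T=O(1)$, $T\ge1$, with $f_k(\pm x_j)\le2T-1$ for all $j,k$. In $\mathbb R^D\times\mathbb R$, put
$$\begin{gathered}z_0=(x_0,1),\qquad z_k=(x_{k-1},-1)\quad(1\le k\le p),\\ H_0(x,t)=(1+t)/4,\qquad H_k(x,t)=f_{k-1}(x)-T(1+t)\quad(1\le k<p).\end{gathered}$$
Then $z_p=-z_0$. The inequalities $H_0\le0$ and $H_k\le0$ imply $f_{k-1}(x)\le0$. Hence $z_{k+1}$ is the projection of $z_k$ onto $\{H_0\le0,\dots,H_k\le0\}$.

By (R1), (R2) and the choice of $T$, we also have:

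- **(P1)** For $k<p$, the number $H_k(z_k)$ exceeds zero, every $H_j(z_k)$ with $j\ne k$, and every $H_j(-z_k)$ by at least $1/2$.
- **(P2)** $H_j(-z_k)\le-1$ for $1\le j<p$ and $1\le k\le p$.

Finally, all the $H_j$ decrease at rate at least $1/(8T)$ along $(u,-1/(2T))$.

*Passing to cones.* For a large number $h$, define linear functions on $\mathbb R^{D+2}$ by
$$F_j(z,s)=\langle\nabla H_j,z\rangle+H_j(0)s/h .$$
Thus $F_j(z,h)=H_j(z)$. Start at $Z_0=(z_0,h)$. For $k<p$, let $Z_{k+1}$ be the projection of $Z_k$ onto the cone $W_k=\{F_0\le0,\dots,F_k\le0\}$. We claim that
$$Z_k=(z_k,h)+O(h^{-1/2})\qquad(0\le k\le p).\tag{26}$$

Let $V_k=\{H_0\le0,\dots,H_k\le0\}\times\mathbb R$. The projection of $X=(z_k,h)$ onto $V_k$ is $Y=(z_{k+1},h)$, and $Y\in W_k$. Let $Y'$ be the projection of $X$ onto $W_k$. Then $\|X-Y'\|\le\|X-Y\|=O(1)$, so $Y'$ violates the inequalities of $V_k$ by at most $O(1/h)$. Moving along the common direction of decrease shows that $\operatorname{dist}(Y',V_k)=O(1/h)$. Therefore
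$$\begin{aligned}\|Y-Y'\|^2&=\langle X-Y,Y'-Y\rangle+\langle X-Y',Y-Y'\rangle\\&\le\|X-Y\|\operatorname{dist}(Y',V_k)=O(1/h).\end{aligned}$$
Projections are nonexpansive, so these errors add over the $p=O(1)$ steps. This proves (26).

From now on let $h\ge h_0$, with $h_0=O(1)$ large enough. Put $\lambda=\|Z_p\|/\|Z_0\|$. Since each $W_k$ is a cone,
$$0<1-\lambda^2=\|Z_0\|^{-2}\sum_{k<p}\|Z_{k+1}-Z_k\|^2=O(h^{-2}).\tag{27}$$

Let $a$ be the unit vector bisecting the angle between $Z_0$ and $Z_p$, and put $S=2aa^{\mathsf T}-I$. This is an orthogonal involution, and $Z_p=\lambda SZ_0$. By (26), $a=(0,1)+O(h^{-3/2})$. Hence
$$SZ_k=(-z_k,h)+O(h^{-1/2})\qquad(0\le k\le p).\tag{28}$$
Extend the points and the functions to all indices by
$$Z_{k+p}=\lambda SZ_k,\qquad F_{k+p}=F_k\circ S .$$

The point $Z_{k+1}$ is the projection of $Z_k$ onto the intersection of the last $p$ half-spaces $\{F_j\le0\}$. To check this, divide the steps into rounds of length $p$. By symmetry and homogeneity, the step is the projection onto the intersection of the half-spaces introduced in its own round. The window may also contain half-spaces of the preceding round, but never the first of them. By (P2) and (28), all the others contain $Z_{k+1}$.

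Define the polyhedral, positively homogeneous function
$$F(Z)=\max\Big\{\frac{\|Z\|_\infty}{16h},\ F_0(Z),\dots,F_{2p-1}(Z)\Big\}.$$
Its Lipschitz constant is $O(1)$. At $Z_k$, the first entry is at most $\frac18\lambda^{\lfloor k/p\rfloor}$. By (P1), (26) and (28), the entry $F_k$ exceeds every other entry there by at least $\frac14\lambda^{\lfloor k/p\rfloor}$. Also $F_k(Z_k)=O(\lambda^{\lfloor k/p\rfloor})$.

*The two sets.* In $\mathbb R^{D+2}\times\mathbb R=\mathbb R^d$, let
$$C_\pm=\{(Z,y):\ \pm y\ge\chi F(Z)\}.$$
Here $\chi>0$ is sufficiently small, is independent of $h$, and satisfies $1/\chi=O(1)$. These are polyhedral cones with intersection $\{0\}$.

The half-space $\{\pm y\ge\chi F_k(Z)\}$ contains $C_\pm$. Projecting $(Z_k,0)$ onto it changes the $Z$-coordinate by $O(\chi^2\lambda^{\lfloor k/p\rfloor})$. For small $\chi$ we still have $F=F_k$ at the resulting point. It is therefore the projection onto $C_\pm$.

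With equal weights, the two terms in (1) are the same positive multiple of $\chi F_k(Z)-y$ and $\chi F_k(Z)+y$, respectively. Thus
$$Q_k=\{(Z,y):F_k(Z)\le0\}.$$
It follows that the method (2), started at $(Z_0,0)$, generates exactly the points $(Z_k,0)$. Their norms are multiplied by $\lambda$ every $p$ steps.

It remains to estimate the regularity constant. We may assume that $\chi F$ is $1$-Lipschitz. A point $(Z,y)$ of residual $\rho$ then satisfies $\chi F(Z)+|y|\le2\rho$. Consequently,
$$\|(Z,y)\|\le16\sqrt d\,hF(Z)+|y|\le B_0h\rho,$$
where $B_0=O(1)$ is independent of $h$.

Given $\kappa\ge B_0h_0$, take $h=\kappa/B_0$. The cones are $\kappa$-regular, and (27) gives $1-\lambda=O(\kappa^{-2})$. By the choice of $n$, both $B_0h_0$ and the last implied factor are at most $M=\exp(Kp^{1/\gamma})$, for a suitable $K=K(d)$. This proves the first assertion of Theorem 2.

For the second, take $\kappa=R/(2\varepsilon)$ and scale the starting point to norm $R$. The norms of the iterates are nonincreasing. For $k<\kappa^2/(2M)$, the $k$-th iterate therefore has norm at least
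$$\lambda^kR\ge(1-kM/\kappa^2)R>R/2 .$$
By $\kappa$-regularity its residual exceeds $\varepsilon$. Since $\kappa^2/(2M)=(R/\varepsilon)^2/(8M)$, the proof is complete. □

## References

[1] Awerbuch, B., and Kleinberg, R., *Online linear optimization and adaptive routing*, J. Comput. System Sci. **74** (2008), 97–114.

[2] Bauschke, H.H., and Borwein, J.M., *On projection algorithms for solving convex feasibility problems*, SIAM Rev. **38** (1996), 367–426.

[3] Charisopoulos, V., and Davis, D., *A superlinearly convergent subgradient method for sharp semismooth problems*, Math. Oper. Res. **49** (2024).

[4] Crombez, G., *An adaptive parallel projection method for solving convex feasibility problems*, J. Appl. Anal. **3** (1997), 269–284.

[5] Crombez, G., *Non-monotoneous parallel iteration for solving convex feasibility problems*, Kybernetika **39** (2003), 547–560.

[6] Devanathan, N., and Boyd, S., *Polyak minorant method for convex optimization*, arXiv:2310.07922.

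[7] Kiwiel, K.C., *Block-iterative surrogate projection methods for convex feasibility problems*, Linear Algebra Appl. **215** (1995), 225–259.

[8] Klee, V., and Minty, G.J., *How good is the simplex algorithm?* In: *Inequalities III*, Academic Press, New York (1972), 159–175.

[9] Kuruzov, I., Dorofeev, I., and Gasnikov, A., *Forgetting matters: when subspace optimization accelerates without the strong convexity parameter*, arXiv:2611.00727.

[10] Lemaréchal, C., Nemirovskii, A., and Nesterov, Y., *New variants of bundle methods*, Math. Programming **69** (1995), 111–147.

[11] Pang, C.H.J., *Set intersection problems: supporting hyperplanes and quadratic programming*, Math. Programming **149** (2015), 329–359.

[12] Pang, C.H.J., *Improved analysis of algorithms based on supporting halfspaces and quadratic programming for the convex intersection and feasibility problems*, arXiv:1406.4008.

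[13] Pierra, G., *Decomposition through formalization in a product space*, Math. Programming **28** (1984), 96–115.

[14] Zarantonello, E.H., *Projections on convex sets in Hilbert space and spectral theory.* In: *Contributions to Nonlinear Functional Analysis*, Academic Press, New York (1971), 237–424.

[15] Zhang, Z., and Sra, S., *Linearly convergent algorithms for nonsmooth problems with unknown smooth regions*, arXiv:2507.19465.
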